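# Every Learnable Class of DNF Formulas Is Revisable

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to turn a query learning algorithm for any projection-closed class of DNF formulas into a revision algorithm for that class, allowing both additions and deletions. If the learner runs in polynomial time, so does the revision algorithm, and it uses $e\lceil\log n\rceil+O(m^6e)+\mathrm{poly}(m)$ queries. Here $m$ bounds the number of terms, $e$ is the revision distance, and $n$ is the number of variables. This covers Horn, unate, read-twice and disjoint formulas. It confirms a conjecture of Goldsmith, Sloan, Szörényi and Turán, that a polylogarithmic dependence on $n$ can be made logarithmic, provided hypotheses may be larger than the target. We also prove a version of the conjecture for circuits. Finally, unless DNF can be predicted from random examples, no conversion of learners into revision algorithms exists at depth three, and none has polylogarithmic dependence on $m$.

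## 1 INTRODUCTION

An office works from a book of rules, and each rule has a long list of conditions. One day the book gives a wrong answer. An expert could dictate the whole book again, but most of it is right. If we know how to question the expert to write the book, do we also know how to question her, much more briefly, to correct it?

Correcting a nearly correct concept is called *theory revision*. In the model of membership and equivalence queries it has been studied one class at a time, and it has lagged behind learning. Horn formulas and unate DNF have been known to be learnable since the early 1990s [4, 5]. When literals may be both added and deleted, published revision algorithms handle only special Horn formulas [12] and, beyond the monotone case, unate DNF with two terms [13, 15].

We prove three results. The main one (Theorem 8) says that for DNF there is no gap between the two problems. Any learner for a class closed under projection can be used, as a black box, to revise that class with $e\lceil\log n\rceil$ queries plus a number that is linear in $e$ and independent of $n$. The learner is run only $O(m^4)$ times, on at most $3m^2$ variables each time, however large $e$ and $n$ are. The second result (Theorem 11) reduces polylogarithmic to logarithmic dependence on $n$ for classes of circuits. The third (Theorem 12) shows that two natural strengthenings of the main result fail, under a standard hardness assumption.

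### 1.1 MODEL OF THEORY REVISION

A revision algorithm receives an initial formula and must identify a target that is $e$ syntactic edits away. As in [13], we call it efficient if it runs in polynomial time and asks $\mathrm{poly}(m,e,\log n)$ queries.

We depart from [13] in one respect: equivalence queries need not be proper. Our hypotheses are disjunctions, each part of which is a term conjoined with a projection of a hypothesis of the given learner. They are DNF formulas if the learner's hypotheses are. For monotone, unate and Horn formulas they can be kept monotone, unate and Horn, respectively, but they may have more than $m$ terms.

### 1.2 RELATED WORK

Mooney [21] proposed measuring revision by syntactic distance, and Sloan and Turán [23] introduced the query version. Our starting point is the paper of Goldsmith, Sloan, Szörényi and Turán [13], which revises monotone DNF with $O(m^3e\log n)$ queries and two-term unate DNF with $O(e^2\log n)$ queries. It conjectures that for monotone, unate and nearly unate formulas, any class that can be revised at all can be revised with only a factor of $\log n$. A dependence on the number of terms is allowed. Horn formulas can be revised under deletions [14]. Goldsmith and Sloan [12] name general Horn revision as a main open problem, and solve it for depth-1 acyclic formulas and for definite formulas with unique heads.

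The closest general results concern attribute-efficient learning. Blum, Hellerstein and Littlestone [8] (see also [10]) run a learner on the variables known to be relevant, and find further ones by binary search. Our outer loop follows this pattern. Their cost, however, is polynomial in the number of relevant variables, and in a revision problem all $n$ variables may be relevant.

Blum and Rudich [9] approximate a long term by the literals to which a positive instance is sensitive. Alman, Nadimpalli, Patel and Servedio [2] call such an approximation a *stem* and attach a small set of auxiliary variables to it. We use the same form of hypothesis. Their searches take time $2^{O(m)}$ and $2^{\tilde O(\sqrt m)}$, respectively, whereas our reduction has to be polynomial. Lemma 5 is the standard matching argument for autarkies [1, 18].

### 1.3 DISCUSSION OF OUR RESULTS

Two obstacles to going beyond monotone DNF are identified in [13]. The first is that we do not know which value turns a variable off. We avoid this by turning off *terms* of the initial theory, using a matching between terms and variables. The terms that cannot be turned off involve at most $m$ further variables, which we leave free. This reduces revision to learning on $m+1$ subcubes of dimension $O(m^2(e+1))$, with at most one binary search per edit.

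The second obstacle is deciding which term a counterexample should change. We keep at most $m$ positive instances, with proof that no two of them satisfy the same target term. Around each one we leave $O(m^2)$ variables to the learner. Ambiguity among the other variables is removed by flipping one of them, much as pivots are discarded in [13]. This structure changes only $O(m^3)$ times, even as its subcube grows, and so the final bound is linear in $e$ whatever the learner's polynomial is.

The term $e\log n$ is optimal up to a constant factor when $e\le n^{1-\Omega(1)}$ and the class contains the monotone terms. Indeed, monotone terms of length at most $e$ are within distance $e$ of the empty term and have VC-dimension at least $e\lfloor\log(n/e)\rfloor$ [19]. A constant fraction of the VC-dimension is a lower bound for membership and arbitrary equivalence queries [20]. Our polynomial in $m$ is not optimized. For monotone DNF we improve on [13] only when $\log n$ is large compared with it.

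## 2 NOTATION

The target is $f:\{0,1\}^n\to\{0,1\}$. An instance $x$ is *positive* if $f(x)=1$ and *negative* otherwise. The query $\mathrm{MQ}(x)$ returns $f(x)$. The query $\mathrm{EQ}(h)$ either confirms that $h=f$ or returns an instance on which they differ [3]. Logarithms are to base 2.

We write $x\otimes y$ for the set of variables on which $x$ and $y$ differ, and $x^v$ for $x$ with variable $v$ flipped. The instance $y[S\leftarrow x]$ agrees with $x$ on $S$ and with $y$ elsewhere. An instance is *between* $x$ and $y$ if in each position it agrees with at least one of them.

A term is a conjunction of literals on distinct variables. An instance *violates a term at $v$* if it falsifies the term's literal on $v$. A term satisfied by $x$ and $y$ is satisfied by every instance between them.

A *class of DNF* is a family $\mathcal C=(\mathcal C_m)_{m\ge1}$, where every function in $\mathcal C_m$ has a DNF with at most $m$ terms. Names of variables are immaterial. The class is *closed under projection* if fixing variables in a member of $\mathcal C_m$ always gives a member of $\mathcal C_m$.

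In Sections 3 and 4, $\mathcal C$ is such a class and $f\in\mathcal C_m$. We are given a deterministic algorithm $A$ that learns members of $\mathcal C_m$ on at most $N$ variables with at most $Q(m,N)$ queries. We assume that $A$ ends with a successful equivalence query, and that its hypotheses can be evaluated in time polynomial in their size. We abbreviate
$$Q=Q(m,3m^2).$$

The initial theory $\varphi$ is any DNF with at most $m$ terms. An edit adds or deletes a literal, deletes a term, or adds an empty term. The *revision distance* $e$ is the least number of edits that turn $\varphi$ into a formula for $f$. Our algorithm does not need to know $e$.

## 3 LEARNING ON A GROWING SUBCUBE

Fix an instance $b$. A set $V$ of variables determines the subcube of instances that agree with $b$ outside $V$. In this section we build a *subcube learner*, which maintains a hypothesis for $f$ on this subcube. At any time it may be given a counterexample from the subcube, or be told that $V$ has been enlarged. "Target term" refers here to a fixed DNF for $f$ with at most $m$ terms.

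### 3.1 DESCRIPTION OF ALGORITHM

The learner keeps a list of positive instances $a_s$ in the subcube, called *anchors*. The list is initially empty. For each unordered pair of anchors it keeps a *witness* $w_{rs}$, a negative instance between $a_r$ and $a_s$. Each anchor also has the following data.

- Disjoint sets $K_s,F_s\subseteq V$. The set $K_s$ only grows, and a variable added to $K_s$ is automatically removed from $F_s$.
- A *stem* $U_s$. This is the conjunction of the literals true in $a_s$ on those variables $v\in V\setminus K_s$ for which $a_s^v$ is negative.
- A copy of $A$ that is learning the projection $x\mapsto f(a_s[K_s\leftarrow x])$, a function of the variables in $K_s$. Its membership queries are answered by querying $f$. It waits at its next equivalence query, whose hypothesis we call $g_s$.

When an anchor is created, and whenever $a_s$ or $K_s$ changes, we compute $U_s$ with at most $|V|$ queries and start a fresh copy of $A$. When $V$ grows, we update each stem with one query per new variable. The copies of $A$ then continue undisturbed, since their targets have not changed.

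The hypothesis is $\bigvee_s (U_s\wedge g_s)$. Algorithm 1 processes a counterexample.

**Algorithm 1** UPDATE$(x)$.

```
 1: for every anchor s, put z_s = a_s[K_s ← x] and ask MQ(z_s)
 2: if g_s(x) ≠ f(z_s) for some s then
 3:     give x, restricted to K_s, to that copy of A as a counterexample
 4: else if x is positive then
 5:     create an anchor a_r = x with K_r = F_r = ∅
 6:     for every older anchor s: if U_s(x) = 1, put w_rs = z_s;
            otherwise put w_rs = (a_s)^v, where x violates U_s at v
 7: else
 8:     choose s with U_s(x) = f(z_s) = 1, and put y = x
 9:     repeat
10:         for each v in y ⊗ z_s in turn: if MQ(y^v) = 0, put y = y^v
11:     until a whole pass leaves y unchanged
12:     D = y ⊗ z_s
13:     if D meets F_s then
14:         add F_s ∪ D to K_s                                   // flush
15:     else
16:         choose v in D
17:         for every r ≠ s, put w'_r = w_rs[{v} ← (a_s)^v] and ask MQ(w'_r)
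18:         if some w'_r is positive then
19:             add v to K_s and to K_r, for one such r          // block
20:         else
21:             put a_s = (a_s)^v and add v to F_s               // flip
22:             put w_rs = w'_r for every r ≠ s
```

### 3.2 CORRECTNESS AND QUERY COMPLEXITY

If the test in Line 2 fails, then $f(x)\ne\bigvee_s (U_s(x)\wedge f(z_s))$. In particular, the choice in Line 8 is possible.

**Lemma 1** *At Line 12, $1\le|D|\le m$, and $D\subseteq V\setminus K_s$ contains no variable of $U_s$. For each $v\in D$ there is a target term $T_v$ that is satisfied by $y^v$ and contains the literal on $v$ that is true in $a_s$. Lines 9–11 use at most $|V|+m^2$ queries.*

*Proof.* The instance $y$ stays negative and stays between $x$ and $z_s$. Since $z_s$ is positive, $D\neq\emptyset$. The instances $x$ and $z_s$ agree outside $V$, on $K_s$, and on the variables of $U_s$, so $D$ avoids all of these.

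If the first pass leaves $v$ unflipped, then at that moment $y$ violates some target term at $v$ and nowhere else. That term remains violated at $v$ for the rest of the pass. Hence different unflipped variables give different terms, and at most $m$ variables survive the first pass. At most $m$ further passes follow, each with at most $m$ queries.

At the end, $y^v$ is positive for every $v\in D$. Any target term satisfied by $y^v$ has a literal on $v$, because $y$ is negative. At $v$, the instance $y^v$ agrees with $z_s$ and therefore with $a_s$. $\square$

**Lemma 2** *Every anchor is positive, and every $w_{rs}$ is negative and lies between $a_r$ and $a_s$. Consequently there are at most $m$ anchors.*

*Proof.* Consider Line 6. If $U_s(x)=1$, then $z_s$ is negative, since the hypothesis is false on $x$ and $g_s(x)=f(z_s)$. Otherwise $a_s^v$ is negative by the definition of $U_s$. In either case the chosen instance lies between $a_s$ and $x$.

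Now consider a flip. By Lemma 1, $v$ is in $V\setminus K_s$ but not in $U_s$, so $a_s^v$ is positive. Each $w'_r$ was found to be negative. It agrees with the new anchor at $v$ and with the old witness elsewhere, so it lies between the new anchor and $a_r$.

Each anchor satisfies some target term, and the witnesses show that no two anchors satisfy the same one. $\square$

The next lemma is the reason the sets handed to $A$ stay small.

**Lemma 3** *Throughout the run:*

*(a) $|F_s|\le m$ for every anchor;*

*(b) each anchor is flushed at most $m$ times;*

*(c) each pair of anchors takes part in at most $m$ blocks.*

*Hence $|K_s|\le 3m^2-m$.*

*Proof.* A variable leaves $F_s$ only by entering $K_s$, and $a_s$ is never flipped at a variable already in $F_s\cup K_s$.

(a) To each $v\in F_s$ attach the term $T_v$ given by Lemma 1 when $v$ was flipped. From then on, $a_s$ violates $T_v$ at $v$. Suppose $v'\in F_s$ was flipped before $v$. When $v$ was flipped, $v'$ was in neither $D$ nor $K_s$, so $y^v$ agreed with $a_s$ at $v'$. Thus $a_s$ does not violate $T_v$ at $v'$, and $T_v\ne T_{v'}$.

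(b) Let $o_s$ be the value of $a_s$ when it was created. Outside $K_s$, the instances $a_s$ and $o_s$ differ exactly on $F_s$. Call a target term *settled* if $o_s$ violates it at no variable outside $K_s$. A settled term stays settled.

At a flush, take $v\in D\cap F_s$. The literal of $T_v$ on $v$ is true in $a_s$, hence false in $o_s$. As $v\notin K_s$, the term $T_v$ is not yet settled. But $T_v$ is satisfied by $y^v$, which agrees with $o_s$ outside $K_s\cup F_s\cup D$. So the flush settles $T_v$.

(c) The witness $w_{rs}$ never changes on $K_r\cap K_s$. Therefore the set of target terms that it violates somewhere in $K_r\cap K_s$ can only grow. At a block, $w'_r$ is positive and so equals $w_{rs}^v$. Some target term is then violated by $w_{rs}$ at $v$ only. Before the block $v\notin K_s$, and after it $v\in K_r\cap K_s$. So the set grows strictly.

By (a) and Lemma 1, a flush adds at most $2m$ variables to $K_s$. A block adds at most one. The total is at most $2m^2+m(m-1)$. $\square$

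**Theorem 4** *Suppose that $|V|$ never exceeds $d$. However counterexamples and enlargements of $V$ are interleaved, the subcube learner starts $O(m^3)$ copies of $A$, each on at most $3m^2$ variables. It can be given only $O(m^3Q)$ counterexamples, and it asks $O(m^3d+m^5+m^4Q)$ membership queries.*

*Proof.* By Lemma 3, the growing set $K_s\cup F_s$ has at most $3m^2$ elements. Each flush, block or flip puts a new variable into $K_s$ or into $F_s$, and a variable enters each of these sets at most once. There are at most $m$ anchors, so there are $O(m^3)$ such steps, including the creation of anchors. Each starts at most two copies of $A$ and costs $O(d+m^2)$ other queries.

Every remaining counterexample goes to a copy of $A$. The target of that copy is a fixed member of $\mathcal C_m$, and all the answers it receives are correct. It therefore makes at most $Q$ queries. Finally, Line 1 costs at most $m$ queries per counterexample, and all enlargements of $V$ together cost at most $md$. $\square$

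Taking $V$ to be the set of all variables shows that every projection-closed class of DNF that is learnable in polynomial time is learnable with $O(m^3n)+\mathrm{poly}(m)$ queries.

## 4 REVISING DNF

Let $t_0$ be the empty term, and let $t_1,\dots,t_m$ list the terms of $\varphi$, padding the list with empty terms if necessary. Let $\psi$ be a formula for $f$ obtained from $\varphi$ by $e$ edits. Let $E$ be the set of variables whose literals were added or deleted, so that $|E|\le e$. Every term $T$ of $\psi$ has a *source* $t_l$, $0\le l\le m$, such that $T$ and $t_l$ have the same literals outside $E$. This is the only property of $\psi$ used in proving Theorem 8.

### 4.1 DESCRIPTION OF ALGORITHM

The algorithm keeps a set $R$ of suspect variables. Let $u_i$ be $t_i$ with its literals on $R$ removed.

#### 4.1.1 Turning terms off

**Lemma 5** *Given $m$ terms, we can find in polynomial time a set $J$ of variables and a partial assignment $\alpha$ to variables outside $J$ such that each term either is falsified by $\alpha$ or has all its variables in $J$. Together, $J$ and the domain of $\alpha$ contain at most $m$ variables.*

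*Proof.* Join each term to its variables, and take a maximum matching in this bipartite graph. By König's theorem there is a vertex cover consisting of one endpoint of each matching edge. Let $J$ be the set of variables in the cover. A term outside the cover has all its variables in $J$. The terms in the cover are matched to distinct variables outside $J$. Let $\alpha$ set each of these variables so as to falsify its partner. $\square$

For each $i\in\{0,\dots,m\}$, fix once and for all an instance $b_i$ satisfying $t_i$. Remove from $u_1,\dots,u_m$ all literals on variables of $u_i$, and apply Lemma 5 to the resulting terms to obtain $J_i$ and $\alpha_i$. Let $\pi_i(x)$ be the instance that agrees with $x$ on $R\cup J_i$, with $\alpha_i$ on its domain, and with $b_i$ elsewhere.

#### 4.1.2 Main algorithm

For each $i$ we run a subcube learner $L_i$ with base instance $b_i$. Its set $V_i$ consists of all variables that have ever been in $R$, in $J_i$, or in the domain of $\alpha_i$. Thus $V_i$ only grows, and $\pi_i(x)$ always lies in the subcube of $L_i$. If $h_i$ is the current hypothesis of $L_i$, our hypothesis is
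$$h(x)=\bigvee_{i=0}^m \big(u_i(x)\wedge h_i(\pi_i(x))\big).$$

For an instance $y$, form the set $B(y)$ by choosing, for each $u_l$ falsified by $y$, one variable at which $y$ violates it. Then $|B(y)|\le m$ and $B(y)\cap R=\emptyset$.

**Algorithm 2** REVISE$(\varphi)$.

```
 1: put R = ∅, compute the maps π_i, and start L_0, ..., L_m
 2: while EQ(h) returns a counterexample x do
 3:     put I = {i : u_i(x) = 1} and ask MQ(π_i(x)) for every i in I
 4:     if h_i(π_i(x)) ≠ f(π_i(x)) for some i in I then
 5:         give π_i(x) to L_i as a counterexample
 6:     else
 7:         R = R ∪ FINDEDIT(x)
 8:         recompute every u_i and π_i, and enlarge every V_i

FINDEDIT(x):
 9: if x is positive, put p = x and N = {π_i(x) : i in I}
10: otherwise put N = {x}, and let p be a positive π_i(x) with i in I
11: for every q in N, put p_q = p[B(q) ← q] and ask MQ(p_q)
12: if every p_q is negative, return the union of B(p) and all B(q), q in N
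13: choose q in N with p_q positive
14: by binary search along a shortest path from p_q to q,
        find a positive y whose successor y^v on the path is negative
15: return B(y) ∪ {v}
```

### 4.2 CORRECTNESS AND QUERY COMPLEXITY

**Lemma 6** *If $u_i(x)=1$, then $u_i(\pi_i(x))=1$, and $u_l(\pi_i(x))\le u_l(x)$ for every $l$.*

*Proof.* On the variables of $u_i$, the instance $\pi_i(x)$ agrees with $b_i$. So it satisfies $u_i$ and agrees there with $x$. Suppose it satisfies $u_l$. Then $\alpha_i$ falsifies no literal of $u_l$, so every variable of $u_l$ belongs to $u_i$ or to $J_i$. On all these variables $\pi_i(x)$ agrees with $x$. $\square$

**Lemma 7** *FINDEDIT asks at most $m+1+\lceil\log n\rceil$ queries. It returns at most $m(m+2)$ variables, at least one of which is in $E\setminus R$.*

*Proof.* The two bounds follow from $|N|\le m+1$. When FINDEDIT is called, $f(x)\ne\bigvee_{i\in I}f(\pi_i(x))$. So $p$ exists and is positive, and all members of $N$ are negative. All instances used by the procedure agree with $x$ on $R$.

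We make two observations. Let $y$ satisfy a term $T$ of $\psi$ with source $t_l$, and let $q$ agree with $y$ on $R$.

1. If $u_l(y)=0$, then $B(y)$ meets $E\setminus R$. Indeed, a literal of $u_l$ falsified by $y$ is in $t_l$ but not in $T$.
2. If $u_l(y)=u_l(q)=1$, then every variable of $T$ in $y\otimes q$ belongs to $E\setminus R$. Indeed, such a variable is neither in $R$ nor in $u_l$, so it occurs in $T$ but not in $t_l$.

*Case I: the procedure returns in Line 12.* Let $T$, with source $t_l$, be satisfied by $p$. If $u_l(p)=0$, the first observation applies. Otherwise Lemma 6 provides $q\in N$ with $u_l(q)=1$: take $q=\pi_l(x)$ if $x$ is positive, and $q=x$ if $x$ is negative. Since $p_q$ is negative, $T$ has a variable in $B(q)$ on which $p$ and $q$ differ. The second observation applies to this variable.

*Case II: the procedure returns in Line 15.* Let $T$, with source $t_l$, be satisfied by $y$. Then $v$ occurs in $T$, and $v\in y\otimes q$. If $u_l(y)=0$, the first observation applies. Suppose $u_l(y)=1$. Since $y$ is between $p_q$ and $q$, it agrees with $q$ on $B(q)$. It therefore falsifies every $u_j$ that $q$ falsifies, and so $u_l(q)=1$. The second observation applies to $v$. $\square$

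**Theorem 8** *Let $\mathcal C$ be a class of DNF closed under projection, and let $A$ learn it with $Q(m,N)$ queries. For every initial DNF with at most $m$ terms and every target in $\mathcal C_m$ at revision distance $e$, REVISE identifies the target using*
$$e\lceil\log n\rceil+O\big(m^6(e+1)+m^5\,Q(m,3m^2)\big)$$
*queries, of which $e+O(m^4Q(m,3m^2))$ are equivalence queries. It is deterministic and starts $O(m^4)$ copies of $A$. Its running time is polynomial in $n$, $m$, and the running time of $A$ on at most $3m^2$ variables.*

*Proof.* By Lemma 7, FINDEDIT is called at most $|E|\le\min(e,n)$ times. With Lemma 5 this gives
$$|V_i|\le m(m+2)e+m(e+1)=O(m^2(e+1)).$$
Every other iteration gives a true counterexample to one of the $m+1$ subcube learners. By Theorem 4 there are $O(m^4Q)$ such iterations. So the loop ends, and it can end only when $h=f$.

By Theorem 4, the subcube learners together ask $O(m^6(e+1)+m^5Q)$ membership queries. Line 3 costs at most $m+1$ queries per iteration, and FINDEDIT costs at most $e(m+1+\lceil\log n\rceil)$ in all. Adding these gives the stated bound. Apart from running $A$ and evaluating its hypotheses, each iteration takes time polynomial in $n$ and $m$. $\square$

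### 4.3 CONSEQUENCES

**Corollary 9** *For a class of DNF closed under projection, the following are equivalent.*

1. *It is learnable in polynomial time.*
2. *It is revisable in polynomial time with $\mathrm{poly}(m,e,\log n)$ queries.*
3. *It is revisable in polynomial time with $e\lceil\log n\rceil+O(m^6e)+\mathrm{poly}(m)$ queries.*

*Proof.* Theorem 8 shows that 1 implies 3, and 3 plainly implies 2. Given 2, we learn by revising the formula FALSE, which is within distance $m(n+1)$ of every target. $\square$

Condition 1 is known to hold for Horn formulas [4], unate DNF [5], read-twice DNF [22], and disjoint DNF [7]. It also holds, for fixed $j$, for DNF in which no instance satisfies more than $j$ terms [7]. All these classes are closed under projection, so all satisfy condition 3. Here we represent a Horn formula by its negation, a DNF with at most one negated variable per term.

For arbitrary $m$-term DNF, Klivans and Servedio [17] give an exact learner with running time $2^{O(N^{1/3}\log N\log m)}$ on $N$ variables. Theorem 8 then gives a revision algorithm with $e\lceil\log n\rceil+O(m^6e)+2^{O(m^{2/3}\log^2m)}$ queries.

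For the three kinds of formula named in the conjecture of [13], we can also control the hypotheses.

**Corollary 10** *Suppose that $\varphi$ and $\psi$ have at most $m$ terms and are both monotone, both Horn, or both unate with a common orientation of the variables. Then the bound in condition 3 can be achieved with hypotheses that are all monotone, Horn, or unate DNF, respectively.*

*Proof.* If $A$ uses DNF hypotheses, then each term of $h$ is made of literals from one $u_i$, one stem, and one term of a hypothesis of $A$. By its definition, a stem is contained in every term of $\psi$ that its anchor satisfies.

In the monotone case, let $A$ be Angluin's algorithm [3], whose hypotheses are monotone.

In the unate case, we use the following learner, in the spirit of [5]. It keeps a set of variables whose orientations are known, fixes the others to 0, and runs Angluin's algorithm with the known orientations. If fixing these variables leaves the label of a counterexample unchanged, it passes the counterexample on. Otherwise binary search finds two neighboring instances with different labels. These reveal the orientation of a new variable, and the learner restarts. All literals used by this learner occur in $\psi$, so $h$ is unate.

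In the Horn case, let $A$ be the algorithm of [4], whose hypotheses are Horn. Initialize $R$ to the at most $m$ variables negated in $\varphi$, so that every $u_i$ is monotone. Whenever a stem $U_s$ acquires a negated variable, add that variable to $K_s$. It is one of the at most $m$ variables negated in $\psi$. Such additions do not affect the proofs of Lemma 3(a)–(c), so $|K_s|\le3m^2$ and the bounds are unchanged. Now negated literals come only from $A$, at most one in each term of $h$. $\square$

## 5 REVISING CIRCUITS

The passage from polylogarithmic to logarithmic dependence on $n$ is not special to DNF. In this section a circuit has $m$ AND and OR gates of unbounded fan-in, whose inputs are literals or earlier gates. An edit adds or removes a wire. Both the initial circuit $\varphi$ and the target circuit $\psi$ belong to the class being revised.

**Theorem 11** *Let a class of circuits be closed under identification of variables. If it is revisable in polynomial time with $\mathrm{poly}(m,e,\log n)$ queries, then it is revisable in polynomial time with $e\lceil\log 2n\rceil+\mathrm{poly}(m,e)$ queries.*

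*Proof.* Call a variable edited if a wire from one of its literals was added or removed. We keep a set $R$ of variables, initially empty. The *type* of a variable records which gates of $\varphi$ read it, and with which signs. There are at most $4^m$ types. A *group* is the set of all variables of one type outside $R$, provided there are at least three of them.

In each group choose a leader, and identify all the other members. This turns $\varphi$ and $\psi$ into circuits $\varphi'$ and $\psi'$ in the class. They differ in at most $e$ wires and have at most $|R|+2\cdot4^m$ variables.

For an instance $x$, define $\pi(x)$ as follows. In each group, the leader gets the AND of the group's values in $x$, and every other member gets their OR. The remaining variables are unchanged. Then $\pi(x)$ can also be read as an input to $\psi'$.

Run the given algorithm on $\varphi'$. Its membership queries to $\psi'$ are membership queries to $\psi$. When it proposes $g$, we propose $g\circ\pi$. If the counterexample $x$ satisfies $\psi(\pi(x))=\psi(x)$, we hand back $\pi(x)$.

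Suppose instead that $\psi(\pi(x))\ne\psi(x)$. On each group, $x$ and $\pi(x)$ are either equal or both nonconstant. Any two nonconstant vectors of length $k\ge3$ are joined by a path of at most $2k$ flips through nonconstant vectors: descend to a unit vector, change unit vectors through a vector of weight two, and ascend. Joining these paths and using binary search, we find with $\lceil\log 2n\rceil$ queries instances $y$ and $y^v$ that have different labels and are both nonconstant on the group of $v$.

That group therefore contains variables $v_0,v_1\neq v$ with values 0 and 1 in $y$. If none of $v,v_0,v_1$ were edited, every gate of $\psi$ reading $v$ would also read a true literal and a false literal on $v_0,v_1$. Flipping $v$ would then change no gate, a contradiction. We add the three variables to $R$ and restart.

There are at most $e$ restarts, so $|R|\le3e$. Each run of the given algorithm thus costs $\mathrm{poly}(m,e,\log(3e+2\cdot4^m))=\mathrm{poly}(m,e)$ queries. $\square$

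## 6 LEARNABLE CLASSES THAT ARE HARD TO REVISE

Say that *DNF is predictable* if there is an algorithm with the following guarantee. It is given labeled random examples of an unknown $k$-term DNF on $d$ variables, drawn from an arbitrary distribution. In time $\mathrm{poly}(k,d,1/\varepsilon)$ it predicts the label of a fresh example, with error probability at most $\varepsilon$. This would make DNF PAC learnable, which is impossible under the assumption of Daniely and Shalev-Shwartz [11] on refuting random satisfiability instances.

The proof below makes membership queries uninformative, as Angluin and Kharitonov [6] do by other means. It then applies a leave-one-out argument of the kind used in [16].

**Theorem 12** *Unless DNF is predictable, each of the following exists.*

*(a) A class of DNF that is closed under projection and learnable in polynomial time, but has no polynomial-time revision algorithm with $\mathrm{poly}(e,\log m,\log n)$ queries.*

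*(b) A class of monotone depth-three circuits that is closed under projection and learnable in polynomial time, but has no polynomial-time revision algorithm with $\mathrm{poly}(m,e,\log n)$ queries, even if all edits are deletions.*

*Proof.* For (a), let $\mathcal C_m$ consist of the $m$-term DNF with at most $m$ negative instances. It is learned with $m+1$ equivalence queries by listing these instances. For (b), take the monotone depth-three circuits that are true on every instance with at least two 1s. They are learned with $n+1$ membership queries. Both classes are closed under projection.

Let $g$ be an unknown $k$-term DNF on $d$ variables. We may assume that its terms are nonempty. Draw $M$ examples, the last of which is unlabeled and is to be predicted. Let $S$ be the set of distinct points drawn, in lexicographic order.

For (a), let $\varphi$ be a DNF for the complement of $S$. The binary trie of $S$ gives one with at most $Md$ terms. The target $f=\varphi\vee g$ is in $\mathcal C_{Md+k}$, at distance at most $k(d+1)$. Put $x_p=p$ for $p\in S$.

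For (b), take one variable for each $p\in S$, and let $x_p$ be the corresponding unit vector. For each of the $2d$ literals $\ell$ on the variables of $g$, let the gate $c_\ell$ be the OR of the variables of the points satisfying $\ell$. Let $\varphi$ be the OR of the $d$ gates $c_\ell\wedge c_{\bar\ell}$ and of $k$ copies of $\bigwedge_\ell c_\ell$. Obtain the target $f$ by deleting wires so that the $j$th copy reads only the $c_\ell$ with $\ell$ in the $j$th term of $g$. There are $3d+k+1$ gates and at most $2kd$ deletions. Two distinct points differ in some coordinate, so $\varphi$ and $f$ are true on every instance with at least two 1s. Both are false on the zero vector.

In both constructions, $\varphi$ depends only on $S$, we have $f(x_p)=g(p)$, and the value of $f$ at every other instance is known without any labels. A revision algorithm of the stated kind would make at most $q=\mathrm{poly}(k,d,\log M)$ queries.

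Consider a reference run in which all labels are known. Each equivalence query is answered with the first $x_p$ on which the hypothesis errs, and the run stops when there is none. Mark $p$ if $x_p$ is queried or returned during this run. At most $q$ points are marked, and the marking depends only on $S$ and $g$.

If the last point drawn also occurs among the labeled examples, its label is known. Otherwise, call it $p$ and imitate the reference run using the known labels, guessing arbitrarily if $x_p$ is queried. When the hypothesis agrees with all known labels, predict its value at $x_p$. If $p$ is unmarked, the two runs coincide and the prediction is correct.

Thus an error requires the last draw to be a marked point that was drawn only once. At most $q$ of the $M$ draws have this property. By symmetry the error probability is at most $q/M$, which is at most $\varepsilon$ for some $M=\mathrm{poly}(k,d,1/\varepsilon)$. $\square$

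## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A*, 43:196–204, 1986.

[2] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[4] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[5] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *J. ACM*, 40:185–210, 1993.

[6] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[7] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47:506–530, 2000.

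[8] A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. Syst. Sci.*, 50:32–40, 1995.

[9] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. *J. Comput. Syst. Sci.*, 51:367–373, 1995.

[10] N. Bshouty and L. Hellerstein. Attribute-efficient learning in query and mistake-bound models. *J. Comput. Syst. Sci.*, 56:310–319, 1998.

[11] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proc. 29th Conf. on Learning Theory*, 2016.

[12] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *J. Machine Learning Research*, 6:1919–1938, 2005.

[13] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Improved algorithms for theory revision with queries. In *Proc. 13th Conf. on Comput. Learning Theory*, 2000.

[14] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

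[15] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47:257–295, 2002.

[16] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 115:248–292, 1994.

[17] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.*, 68:303–318, 2004.

[18] O. Kullmann. Lean clause-sets: Generalizations of minimally unsatisfiable clause-sets. *Discrete Appl. Math.*, 130:209–249, 2003.

[19] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[20] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[21] R. J. Mooney. A preliminary PAC analysis of theory revision. In *Computational Learning Theory and Natural Learning Systems*, volume III, pages 43–53. MIT Press, 1995.

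[22] K. Pillaipakkamnatt and V. Raghavan. Read-twice DNF formulas are properly learnable. *Inform. Comput.*, 122:236–267, 1995.

[23] R. H. Sloan and G. Turán. On theory revision with queries. In *Proc. 12th Conf. on Comput. Learning Theory*, pages 41–52, 1999.
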